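\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{\bf Coverage Probability of Random Intervals\\ with Nuisance Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen's fundamental theorem of random intervals locates the worst coverage probability of a one-parameter discrete model at the interval endpoints. We extend it to two-sided intervals for a function of the parameters of $d$ independent samples. For binomial and Poisson samples of any sizes, the worst coverage on the level sets of the endpoints and the boundary of the parameter range is the global worst coverage, provided that it exceeds $1-\alpha_d$. Here $\alpha_2>0.236$, $\alpha_3>0.115$, $\alpha_4>0.056$ and $\alpha_d\ge\exp(-4\sqrt{d\ln d})$. Some restriction on the level is necessary already for two samples, and the order $\sqrt{d\ln d}$ is best possible. Negative binomial samples are also treated. As a consequence, the exact confidence coefficient of a monotone interval for the difference, ratio or odds ratio of two proportions can be found from finitely many evaluations whenever it is at least $0.764$.
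\end{abstract}

\section{Two-Sample Binomial Random Intervals}\label{sec:two}

Let $K_1$ and $K_2$ be independent binomial variables with sample sizes $n_1,n_2$ and success probabilities $\theta_1,\theta_2\in(0,1)$. Put $K=(K_1,K_2)$ and $\theta=(\theta_1,\theta_2)$. The two populations are usually compared through one of
\begin{equation}\label{three}
\psi(\theta)=\theta_1-\theta_2,\qquad \psi(\theta)=\frac{\theta_1}{\theta_2},\qquad
\psi(\theta)=\frac{\theta_1(1-\theta_2)}{\theta_2(1-\theta_1)}.
\end{equation}
Denote the range of $\psi$ by $(t_-,t_+)$. For a random interval with possibly infinite endpoints $L=L(K)$ and $U=U(K)$, we write throughout the paper
\begin{align*}
C_O(\theta)&=\Pr\{L<\psi(\theta)<U\mid\theta\}, & C(\theta)&=\Pr\{L\le\psi(\theta)\le U\mid\theta\},\\
C_L(\theta)&=\Pr\{L<\psi(\theta)\le U\mid\theta\}, & C_U(\theta)&=\Pr\{L\le\psi(\theta)<U\mid\theta\}.
\end{align*}

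With a single sample, the worst coverage is found by inspecting the endpoints. This was proved by H.~Wang \cite{W07,W09} and by Chen \cite[Theorem 7]{Chen}, who deduces it from unimodality of the coverage between consecutive endpoints. With two samples, a grid search is used instead. For example, W.~Wang \cite{WW} computes one-sample confidence coefficients exactly, but uses a $201\times201$ grid for $\theta_1-\theta_2$. The following theorem gives an exact reduction.

\begin{theorem}\label{thm:two}
Let $\psi$ be one of the functions (\ref{three}). Suppose that $L(k)$ and $U(k)$ are non-decreasing in $k_1$ and non-increasing in $k_2$, and that
\begin{equation}\label{corner}
L(0,n_2)\le t_-<U(0,n_2),\qquad L(n_1,0)<t_+\le U(n_1,0).
\end{equation}
Let $\sS_L$ and $\sS_U$ be the sets of values of $L$ and $U$ in $(t_-,t_+)$, not both empty. Define
\begin{align*}
c_O&=\inf\{C_O(\theta):\psi(\theta)\in\sS_L\cup\sS_U\},\\
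c&=\inf\big(\{C_L(\theta):\psi(\theta)\in\sS_L\}\cup\{C_U(\theta):\psi(\theta)\in\sS_U\}\big).
\end{align*}
If $c_O\ge0.764$, then the infimum of $C_O$ over $(0,1)^2$ equals $c_O$. If $c\ge0.764$, then the infimum of $C$ over $(0,1)^2$ equals $c$.
\end{theorem}

The proof is in Appendix \ref{app:main}. The monotonicity assumption is Barnard's convexity condition \cite{Barnard,FH}. If (\ref{corner}) fails, both infima are zero, as one sees by letting $\theta$ tend to $(0,1)$ or $(1,0)$.

Theorem \ref{thm:two} leads to a finite computation. There are at most $2(n_1+1)(n_2+1)$ curves $\psi=t$ to consider. On each of them, $C_O$, $C_L$ and $C_U$ are polynomials in $\theta_2$ of degree at most $n_1+n_2$, divided by $(1+(t-1)\theta_2)^{n_1}$ in the case of the odds ratio. Unless such a function is constant, it has at most $n_1+n_2$ critical points. Only these and the two ends of the curve need to be examined.

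\section{Fundamental Theorem with Nuisance Parameters}\label{sec:main}

We now allow any number $d\ge2$ of samples and a general parameter of interest. Let $K=(K_1,\dots,K_d)$ have independent components, each of one of the following types:
\begin{itemize}
\item binomial, with sample size $n_i$ and success probability $\theta_i\in\Theta_i=[0,1]$;
\item Poisson, with mean $\theta_i\in\Theta_i=[0,\infty)$;
\item negative binomial, with known index $s_i\ge1$ and odds $\theta_i\in\Theta_i=[0,\infty)$, so that $\Pr\{K_i=k\}=\binom{k+s_i-1}{k}\theta_i^k(1+\theta_i)^{-k-s_i}$.
\end{itemize}
Put $\Theta=\prod_i\Theta_i$. Interiors and boundaries of subsets of $\Theta$ are taken relative to $\Theta$. Let $\rho=1-e^{-2/3}=0.48658\ldots$. If no component is negative binomial, define
\begin{equation}\label{alpha1}
\alpha=\alpha_d=\max\big\{\rho^d,\ \exp(-4\sqrt{d\ln d})\big\}.
\end{equation}
Otherwise, let $s$ be the smallest index and define
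\begin{equation}\label{alpha2}
\alpha=\big(\max\{0,\ 1-d(1-\rho^{1/s})\}\big)^s.
\end{equation}

Fix signs $\epsilon_1,\dots,\epsilon_d\in\{-1,1\}$, and write $x\preceq y$ if $\epsilon_ix_i\le\epsilon_iy_i$ for all $i$. A set $A$ of sample points is {\it order-convex} if $x\preceq y\preceq z$ and $x,z\in A$ imply $y\in A$.

Let $R=\prod_i[a_i,b_i]\subseteq\Theta$ with $a_i<b_i<\infty$, and let $\theta^-$ and $\theta^+$ be its least and greatest corners for $\preceq$. Let $\psi:R\to\mathbb R$ be continuous. In this section $\sS_L$ and $\sS_U$ are the sets of values of $L$ and $U$ in $\psi(R)$. Define
\begin{align*}
\Gamma_L&=\big(\psi^{-1}(\sS_L)\cup\partial R\cup\{\theta^+\}\big)\setminus\{\theta^-\},\\
\Gamma_U&=\big(\psi^{-1}(\sS_U)\cup\partial R\cup\{\theta^-\}\big)\setminus\{\theta^+\},
\qquad \Gamma=\Gamma_L\cup\Gamma_U.
\end{align*}
For binomial samples one may take $R=[0,1]^d$, and then $\partial R$ is empty. Our main result is as follows.

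\begin{theorem}\label{thm:main}
Suppose that $\{k:L(k)\le t\le U(k)\}$ is order-convex for every real $t$, and that $\sS_L\cup\sS_U$ is finite.

(I) If $c_O=\min_\Gamma C_O$ exceeds $1-\alpha$, then $\min_RC_O=c_O$.

(II) Suppose also that $\psi$ is strictly increasing for $\preceq$. If $c=\min\{\inf_{\Gamma_L}C_L,\ \inf_{\Gamma_U}C_U\}$ exceeds $1-\alpha$, then $\inf_RC=c$.

(III) On $R\setminus\Gamma$ the functions $C_O$ and $C$ coincide, are continuous, and have no local minimum with value in $(1-\alpha,1)$.
\end{theorem}

Appendix \ref{app:main} contains the proof. The condition on the level involves only $\Gamma$. Thus, for every $\delta<\alpha$, an open interval has coverage at least $1-\delta$ on $R$ if and only if it does so on $\Gamma$. For binomial and Poisson samples the thresholds, rounded up, are
\[
\begin{array}{c|ccccc}
d&2&3&4&5&6\\ \hline
1-\alpha_d&0.764&0.885&0.944&0.973&0.987
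\end{array}
\]
For two negative binomial samples with smallest index $2$, the threshold is $0.844$. The theorem gives no information when (\ref{alpha2}) vanishes, as it does for geometric variables.

Order-convexity holds whenever $L$ and $U$ are non-decreasing for $\preceq$. Finiteness of $\sS_L\cup\sS_U$ is automatic for binomial samples. For unbounded samples it can be enforced by replacing $k_i$ with $\min(k_i,N)$ in $L$ and $U$. This preserves order-convexity and changes the coverage by at most $\Pr\{\max_iK_i>N\mid\theta\}$.

If one puts $d=1$ and $\psi(\theta)=\theta$, then $\Gamma$ becomes Chen's set $\sS_L\cup\sS_U\cup\{a,b\}$, and (I)--(III) correspond to the three assertions of \cite[Theorem 7]{Chen}, which need no restriction on the level. Two earlier results concern several parameters. H.~Wang \cite{W08} treats simultaneous intervals for all the proportions of a multinomial distribution, where no parameter is a nuisance. R\"ohmel and Mansmann \cite{RM} show that under Barnard's condition the error of a {\it one-sided} procedure is largest on the boundary curve. A two-sided interval has two errors which move in opposite directions, and applying their argument to each yields only $\min_RC_O\ge2c_O-1$. To our knowledge, the exact reduction for two-sided intervals is new for every $d\ge2$.

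The role of unimodality is taken over by a minimum principle.

\begin{theorem}\label{thm:min}
Let $A$ be order-convex and $f(\theta)=\Pr\{K\in A\mid\theta\}$.

(I) The function $f$ has no local minimum on $\Theta$ with value in $(1-\alpha,1)$.

(II) Let $F\subseteq R$ be compact and $F_0=\partial F\cup(F\cap\{\theta^-,\theta^+\})$. If $\delta<\alpha$ and $f\ge1-\delta$ on $F_0$, then $f\ge1-\delta$ on $F$.
\end{theorem}

This is proved in Appendix \ref{app:min}. The idea is to find one second-order operator for which every increasing or decreasing event of small probability has a subharmonic probability function. The property then passes to the sum of the two errors.

Theorem \ref{thm:min} also applies to tests. Consider the hypothesis $t_1\le\theta_1-\theta_2\le t_2$ for two binomial samples, where $-1<t_1<t_2<1$. A test whose acceptance region is order-convex for the signs $(1,-1)$ has level $\delta\le0.236$ as soon as it has this level on the two boundary lines.

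\section{Necessity of the Restriction on the Level}\label{sec:sharp}

Since the one-parameter theorem holds at every level, one may ask whether $\alpha$ can be removed, or at least made independent of $d$. Neither is possible.

\begin{theorem}\label{thm:sharp}
Let $\psi(\theta)=\theta_1+\dots+\theta_d$ and let all signs be positive.

(I) For two Poisson samples, there are a box $R$ and non-decreasing $L,U$ with finitely many values such that $\min_RC_O<\min_\Gamma C_O$.

(II) For every sufficiently large $d$, there are $d$ binomial samples, a box $R$ and non-decreasing $L,U$ such that
\[
1-\exp\big(-\tfrac1{11}\sqrt{d\ln d}\big)<\min_RC_O<\min_\Gamma C_O.
\]
\end{theorem}

The examples are constructed in Appendix \ref{app:sharp}. Let $\alpha_d^*$ be the largest constant for which Theorem \ref{thm:main}(I) holds for all binomial and Poisson models with $d$ samples. Theorems \ref{thm:main} and \ref{thm:sharp} show that, for large $d$,
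\[
\tfrac1{11}\sqrt{d\ln d}\ \le\ \ln(1/\alpha_d^*)\ \le\ 4\sqrt{d\ln d}.
\]
We do not claim that these two constants, or the thresholds in the table, are optimal.

\appendix

\section{Proof of Theorem \ref{thm:min}}\label{app:min}

We write $\E[X;S]$ for $\E[X\mathbf 1_S]$. Three published facts will be used.

\medskip
(F1) If a probability density $\varphi$ on an interval is log-concave, so are its distribution function $r$ and $1-r$. If $\varphi^{-1/(s+1)}$ is convex, where $s>0$, then $r^{-1/s}$ and $(1-r)^{-1/s}$ are convex \cite{Borell}.

\medskip
(F2) Let $S$ be an event determined by independent variables $K_1,\dots,K_d$. Let $w=\Pr(S)$, and let $r_i$ be the conditional probability of $S$ given $(K_j)_{j\ne i}$. For $0<\tau\le1$,
\[
w-w^{1+\tau}\le\sum_i\E[r_i-r_i^{1+\tau}],\qquad w\ln\frac1w\le\sum_i\E\Big[r_i\ln\frac1{r_i}\Big].
\]
These are the tensorization inequality of Lata{\l}a and Oleszkiewicz \cite{LO} and the subadditivity of entropy, applied to $\mathbf 1_S$. See also \cite[Chapters 4 and 14]{BLM}.

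\medskip
(F3) A binomial variable with mean $\mu$ and variance $\sigma^2$ is at most $\mu-\sigma\sqrt{2x}-x/3$ with probability at most $e^{-x}$, for every $x>0$. This is Bernstein's inequality \cite[Chapter 2]{BLM}.

\medskip
Our first lemma concerns the distribution function $I_x(a,b)$ of the beta law. Its bounds were observed numerically by Kerman \cite{Kerman}, and Lyon \cite{Lyon} proves that $x_0$ below is a lower bound for the median when $a<b$. We include a proof of what we need.

\begin{lemma}\label{lem:beta}
Let $a,b\ge1$ and $x_0=(a-\frac13)/(a+b-\frac23)$. Then $\rho\le I_{x_0}(a,b)\le1-\rho$.
\end{lemma}

\begin{pf}
By symmetry it is enough to show that $I=I_{x_0}(a,b)$ lies in $[\rho,\frac12]$ when $x_0\le\frac12$. Keep $x_0$ fixed and regard $N=a+b-\frac23$ as variable. The beta density is proportional to $e^{-ND(x)}[x(1-x)]^{-2/3}$, where
\[
D(x)=x_0\ln\frac{x_0}x+(1-x_0)\ln\frac{1-x_0}{1-x},\qquad D'(x)=\frac{x-x_0}{x(1-x)}.
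\]
For $t>0$ let $x_-<x_0<x_+$ solve $D(x)=t$. A change of variable gives
\begin{equation}\label{odds}
\frac{1-I}{I}=\frac{\int_0^\infty e^{-Nt}J_+(t)\,dt}{\int_0^\infty e^{-Nt}J_-(t)\,dt},
\qquad J_\pm=\frac{[x_\pm(1-x_\pm)]^{1/3}}{|x_\pm-x_0|}.
\end{equation}

We claim that $J_+/J_-$ is non-decreasing. Put $\omega=x_0(1-x_0)$, $\kappa=1-2x_0\ge0$, $\xi_0=-\kappa/(3\omega)$ and $\xi_\pm=1/(x_\pm-x_0)$. Then $\xi_-<-1/x_0<\xi_0\le0<\xi_+$. With $y_\pm=|\xi_\pm-\xi_0|$ and $P(\xi)=\omega\xi^3+\kappa\xi^2-\xi$, differentiation gives
\[
\frac{d}{dt}\ln J_\pm=\frac13-\frac{2\kappa}3\xi_\pm-\omega\xi_\pm^2=\frac13+\omega\xi_0^2-\omega y_\pm^2,
\qquad \frac{d\xi_\pm}{dt}=-P(\xi_\pm).
\]
Thus we must show that $y_+\le y_-$. Since $y_\pm\to\infty$ as $t\downarrow0$, the second equation yields
\[
t=\int_{y_+}^\infty\frac{dy}{P(\xi_0+y)}=\int_{y_-}^\infty\frac{dy}{-P(\xi_0-y)},
\]
with positive integrands. As $\xi_0$ is the inflection point of $P$,
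\[
P(\xi_0+y)+P(\xi_0-y)=2P(\xi_0)=\tfrac43\kappa\xi_0^2-2\xi_0\ge0.
\]
If $y_+>y_-$, the first integral would therefore be smaller than the second. This proves the claim.

Since $J_+/J_-\to1$ as $t\downarrow0$, it follows that $I\le\frac12$. Moreover, (\ref{odds}) is the mean of $J_+/J_-$ under the density proportional to $e^{-Nt}J_-(t)$, and this law decreases stochastically as $N$ grows. Hence $I$ is non-decreasing in $N$. The smallest admissible $N$ corresponds to $a=1$ and $b=(2-x_0)/(3x_0)$. There $I=1-(1-x_0)^b\ge1-e^{-2/3}$, because $-\ln(1-x_0)\ge2x_0/(2-x_0)$.
\end{pf}

In the next two lemmas $K$ is a single variable. A {\it tail probability} is a function of $\theta$ of the form $\Pr\{K\ge k\mid\theta\}$ or $\Pr\{K<k\mid\theta\}$. The constants $0$ and $1$ are included.

\begin{lemma}\label{lem:op}
Let $K$ be of one of the three types, and let $0<\tau\le1$. If $K$ is negative binomial with index $s$, assume $\tau\ge1/s$. For each $\theta$ there is an operator $\cD=\beta_2\partial_\theta^2+\beta_1\partial_\theta$ with $\beta_2\ge0$ such that every tail probability $r$ satisfies, at $\theta$,
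\[
\tau\,\cD r\ \ge\ r-\rho^{-\tau}r^{1+\tau}.
\]
At an endpoint of the parameter interval one can take $\cD=0$.
\end{lemma}

\begin{pf}
The right side is non-positive when $r\in\{0,1\}$. This disposes of the endpoints, where $K$ is degenerate, and of constant $r$. Otherwise let $\varphi(\theta)=\partial_\theta\Pr\{K\ge k\mid\theta\}$, which is a probability density in $\theta$. Choose $\cD$ as follows:
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{l|c|c|c}
&\varphi\text{ proportional to}&\cD&m\\ \hline
\text{binomial}&\theta^{k-1}(1-\theta)^{n-k}&
\dfrac{\theta(1-\theta)\partial_\theta^2+\frac23(1-2\theta)\partial_\theta}{n+1/3}&\dfrac{k-1/3}{n+1/3}\\
\text{Poisson}&\theta^{k-1}e^{-\theta}&\theta\partial_\theta^2+\frac23\partial_\theta&k-1/3\\
\text{neg.\ binomial}&\theta^{k-1}(1+\theta)^{-k-s}&
\dfrac{\theta(1+\theta)\partial_\theta^2+\frac23(1+2\theta)\partial_\theta}{s-1/3}&\dfrac{k-1/3}{s-1/3}
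\end{array}
\]
Note that $\cD$ does not depend on $k$. From $r''/r'=\varphi'/\varphi$ we obtain, for both tails,
\[
\cD r(\theta)=(m-\theta)\,r'(\theta).
\]

The upper tail equals $I_\theta(k,n-k+1)$ in the binomial case and $I_{\theta/(1+\theta)}(k,s)$ in the negative binomial case. Hence Lemma \ref{lem:beta} gives $r(m)\ge\rho$ for both tails. The Poisson case follows from the binomial one by letting $n\to\infty$.

Next, $r^{-\tau}$ is convex by (F1). Indeed, $\varphi$ is log-concave in the first two cases. In the third, $\varphi^{-1/(s+1)}$ is a multiple of the convex function $(1+\theta)^{1+\nu}\theta^{-\nu}$ with $\nu=(k-1)/(s+1)$, and $s\tau\ge1$. The tangent line at $\theta$ now gives
\[
\rho^{-\tau}\ge r(m)^{-\tau}\ge r(\theta)^{-\tau}-\tau\,r(\theta)^{-\tau-1}\,\cD r(\theta),
\]
which is the assertion.
\end{pf}

Lemma \ref{lem:op} will give the term $\rho^d$ in (\ref{alpha1}). The other term needs a second inequality.

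\begin{lemma}\label{lem:large}
Let $K$ be binomial or Poisson with mean $\mu$ and variance $\sigma^2>0$, and let $Z=(K-\mu)/\sigma$. For $g>0$ put
\[
\lambda=\frac{\sigma}{\sigma+g},\qquad\gamma=\frac{14g}3+\frac1g,\qquad\eta=-\ln(1-e^{-2g^2}).
\]
Then $r=\Pr\{K\ge k\}$ satisfies
\[
r\ln(1/r)\le\E[\lambda(Z^2-1)+\gamma Z+\eta;\ K\ge k].
\]
The same holds for the event $\{K<k\}$ with $-Z$ in place of $Z$.
\end{lemma}

\begin{pf}
We need only treat an upper binomial tail with $1\le k\le n$. Lower tails follow by passing to $n-K$, the Poisson case follows by taking limits, and $r\in\{0,1\}$ is trivial. Write $p$ for the success probability, $q=1-p$ and $r=r(p)$. Applying $pq\,\partial_p$ once and twice gives
\[
\E[K-\mu;K\ge k]=pq\,r',\qquad \E[(K-\mu)^2-\sigma^2;K\ge k]=(k-\mu-p)\,pq\,r'.
\]
Put $y=\frac{14g}3+\frac{k-\mu}{\sigma+g}$ and $h=qy/\sigma$. Since $p/(\sigma+g)\le1/g$,
\[
\E[\lambda(Z^2-1)+\gamma Z;K\ge k]=\frac{pq\,r'}{\sigma}\Big(\gamma+\frac{k-\mu-p}{\sigma+g}\Big)\ge h\,p\,r'.
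\]
The function $x\mapsto r(\min(1,e^x))$ is a distribution function with log-concave density, proportional to $e^{kx}(1-e^x)^{n-k}$ on $x<0$. By (F1), with $p_1=\min(1,pe^h)$,
\[
h\,p\,r'\ge r\ln r(p_1)+r\ln(1/r).
\]

It remains to show that $r(p_1)\ge1-e^{-2g^2}$. We may assume $p_1<1$. By (F3) and the monotonicity of $r$, it is enough to find $p_2\in(0,p_1]$ whose binomial mean $\mu_2$ and variance $\sigma_2^2$ satisfy
\begin{equation}\label{goal}
\mu_2-k\ge2g\sigma_2+\tfrac23g^2.
\end{equation}
We shall use $\mu h=\sigma y$, $\mu h^2=qy^2$, $\sigma_2^2\le\sigma^2+|\mu_2-\mu|$ and
\[
\mu_2-k=(\mu_2-\mu-\sigma y)+\tfrac{14}3g(\sigma+g)-gy.
\]

Case (i): $y\le0$. Take $p_2=p_1$. Then $\mu+\sigma y\le\mu_2\le\mu$, so $\sigma_2\le\sigma+|y|/2$. Also $\mu_2-k\ge\frac{14}3g(\sigma+g)+g|y|$, and (\ref{goal}) follows.

Case (ii): $y>0$ and $p\le\frac12$. Take $\mu_2=\mu+\sigma y+y^2/4$, which is at most $\mu(1+h+h^2/2)\le np_1$. Then $\sigma_2\le\sigma+y/2$, and
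\[
\mu_2-k-2g\sigma_2\ge\tfrac14y^2-2gy+\tfrac{14}3g^2=(y/2-2g)^2+\tfrac23g^2.
\]

Case (iii): $y>0$ and $p>\frac12$. Take $\mu_2=\mu+\sigma y\le np_1<n$. Then $y<nq/\sigma=\sigma/p<2\sigma$ and $\sigma_2\le\sigma$. Hence $\mu_2-k\ge\frac83g\sigma+\frac{14}3g^2$, which implies (\ref{goal}).
\end{pf}

We return to $d$ samples. A set of sample points is an {\it upper} or {\it lower} set if its indicator is respectively non-decreasing or non-increasing for $\preceq$.

\begin{lemma}\label{lem:local}
Let $H$ be an upper set and $G$ a lower set, with probabilities $u(\theta)$ and $v(\theta)$. Suppose that $u+v$ has a local maximum on $\Theta$ at a point where $u<\alpha$ and $v<\alpha$. Then $u=v=0$ at that point.
\end{lemma}

\begin{pf}
All quantities are evaluated at the local maximum. Let $S$ be $H$ or $G$, and let $w$ and $r_i$ be as in (F2). For fixed $(K_j)_{j\ne i}$, the function $r_i$ is a tail probability of $K_i$.

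First let $\tau=1/s$ if there is a negative binomial component, and let $\tau\in(0,1]$ be arbitrary otherwise. Let $\cD_i$ be the operator of Lemma \ref{lem:op} for $K_i$. Derivatives of tail probabilities are locally bounded uniformly in $k$, so $\cD_iw=\E[\cD_ir_i]$. Since $\E r_i=w$, Lemma \ref{lem:op} and (F2) give
\[
\tau\sum_i\cD_iw\ \ge\ dw-\rho^{-\tau}\big[(d-1)w+w^{1+\tau}\big]
=\rho^{-\tau}w\big[1-d(1-\rho^\tau)-w^\tau\big].
\]
At a local maximum, $\sum_i\cD_i(u+v)\le0$. Consequently $u=v=0$ if both $u^\tau$ and $v^\tau$ are less than $1-d(1-\rho^\tau)$. This proves the lemma for (\ref{alpha2}). Since $[1-d(1-\rho^\tau)]^{1/\tau}\to\rho^d$ as $\tau\downarrow0$, it also proves it for (\ref{alpha1}) whenever the maximum there is $\rho^d$. That includes $2\le d<16$, where $\rho^d>e^{-d}\ge\exp(-4\sqrt{d\ln d})$.

Now suppose that there is no negative binomial component, that $d\ge16$, and that $u,v<\exp(-4\sqrt{d\ln d})$. Apply Lemma \ref{lem:large} to each $K_i$ with $g=\frac12\sqrt{\ln d}$. Let $\lambda_i$ be the resulting weight and $Z_i=\epsilon_i(K_i-\mu_i)/\sigma_i$. If $K_i$ is degenerate, put $\lambda_i=Z_i=0$, and the inequality of that lemma remains true. Let $T=d^{-1/2}\sum_iZ_i$. By (F2) and Lemma \ref{lem:large},
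\[
w\ln\frac1w\le\E\Big[\sum_i\lambda_i(Z_i^2-1)\pm\gamma\sqrt d\,T+d\eta;\ S\Big],
\]
with the plus sign for $H$ and the minus sign for $G$. Since $\E T^2\le1$, we have $|T|\le\frac12(T^2-\E T^2)+1$. Thus the single random variable
\[
Q=\sum_i\lambda_i(Z_i^2-1)+\frac{\gamma\sqrt d}2\,(T^2-\E T^2)
\]
satisfies, for both choices of $S$,
\begin{equation}\label{Q}
\E[Q;S]\ge w\big[\ln(1/w)-\gamma\sqrt d-d\eta\big].
\end{equation}
Here $\eta=-\ln(1-d^{-1/2})\le4/(3\sqrt d)$, so
\[
\gamma\sqrt d+d\eta\le\Big(\frac73+\frac2{\ln16}+\frac4{3\sqrt{\ln16}}\Big)\sqrt{d\ln d}<4\sqrt{d\ln d}.
\]
The right side of (\ref{Q}) is therefore positive unless $w=0$.

On the other hand, let $V$ be a linear combination of the $Z_i$. Reweighting the law of $K$ by $e^{hV}/\E e^{hV}$ gives a smooth curve in $\Theta$. Along it, the second derivative of $w$ at $h=0$ is $\E[V^2-\E V^2;S]$. Since $Q$ is a non-negative combination of variables $V^2-\E V^2$, a local maximum requires $\E[Q;H]+\E[Q;G]\le0$. Hence $u=v=0$.
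\end{pf}

We can now deduce Theorem \ref{thm:min}. Let $G$ be the set of sample points $k$ such that no $x\in A$ satisfies $x\preceq k$, and let $H$ be the complement of $A\cup G$. Then $G$ is a lower set, and $H$ is an upper set because $A$ is order-convex. Since $1-f=u+v$, part (I) follows from Lemma \ref{lem:local}.

For part (II), let $\theta$ minimize $f$ on $F$. We may assume $\theta\notin F_0$, so that $\theta$ is interior to $F$ and is a local maximum point of $u+v$. The segment from $\theta$ to $\theta^+$ either lies in $F$ or meets $\partial F$. In both cases it contains a point $\theta'\in F_0$, and $\theta\preceq\theta'$. Each $K_i$ increases stochastically with $\theta_i$, so, as in \cite{RM},
\[
u(\theta)\le u(\theta')\le1-f(\theta')\le\delta<\alpha.
\]
The segment to $\theta^-$ gives $v(\theta)\le\delta$ in the same way. Lemma \ref{lem:local} yields $f(\theta)=1\ge1-\delta$, as required.

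\section{Proofs of Theorems \ref{thm:main} and \ref{thm:two}}\label{app:main}

We use the following observation, which is Lemma 1 of \cite{Chen}. If $L$ and $U$ take no value in $(t',t'')$, then for $t$ in this interval,
\begin{equation}\label{events}
\{L<t<U\}=\{L\le t\le U\}=\{L\le t'<U\}=\{L<t''\le U\}.
\end{equation}
We also note that
\begin{equation}\label{LU}
C_L=C\ge C_U\ \text{ where }\psi\notin\sS_L,\qquad C_U=C\ge C_L\ \text{ where }\psi\notin\sS_U.
\end{equation}

Consider first Theorem \ref{thm:main}. The function $C_O$ is lower semicontinuous, so it attains its minimum on the compact sets $R$ and $\Gamma$. Fix $\theta\in R\setminus\Gamma$. Let $J$ be the component of $\mathbb R\setminus(\sS_L\cup\sS_U)$ containing $\psi(\theta)$. Let $V=\psi^{-1}(J)$, and let $F$ be the closure of $V$. Let $f$ be the probability of the order-convex set $A=\{k:L(k)\le\psi(\theta)\le U(k)\}$.

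The interval $J\cap\psi(R)$ contains no value of $L$ or $U$, so $f=C_O=C$ on $V$. At a point of $F\setminus V$, the value of $\psi$ is an endpoint of $J$. By (\ref{events}), $f=C_U$ there if it is the left endpoint, and $f=C_L$ if it is the right endpoint. Points of $V\setminus\partial R$ are interior to $F$, and hence $F_0\subseteq\Gamma$.

Statement (III) now follows from Theorem \ref{thm:min}(I). For statement (I), we have $f\ge C_O\ge c_O$ on $F_0$. Theorem \ref{thm:min}(II) then gives $C_O(\theta)=f(\theta)\ge c_O$.

For statement (II), (\ref{LU}) shows that $C_L\ge c$ on $\Gamma\setminus\{\theta^-\}$ and $C_U\ge c$ on $\Gamma\setminus\{\theta^+\}$. In particular $C\ge c$ on $\Gamma$. A point where $\psi$ is the left endpoint of $J$ cannot be $\theta^+$, and a point where it is the right endpoint cannot be $\theta^-$. Thus $f\ge c$ on $F_0$, and Theorem \ref{thm:min}(II) gives $C(\theta)\ge c$. This proves $\inf_RC\ge c$. Conversely, for $\vartheta\ne\theta^+$, the number $C_U(\vartheta)$ is the limit of $C$ as $\vartheta$ is approached along the segment from $\theta^+$, since $\psi$ is strictly increasing. Likewise $C_L(\vartheta)$ is a limit of $C$ for $\vartheta\ne\theta^-$. So $\inf_RC\le c$, and Theorem \ref{thm:main} is proved.

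\bigskip

For Theorem \ref{thm:two}, take the signs $(1,-1)$ and $R=\Theta=[0,1]^2$. Then $\theta^+=(1,0)$ and $\theta^-=(0,1)$. Since $c\ge c_O$, either hypothesis gives $c\ge0.764>1-\rho^2$. By (\ref{LU}), both $C_L$ and $C_U$ are at least $c$ on every curve $\psi=t$ with $t\in\sS_L\cup\sS_U$.

Let $J$ be a component of $(t_-,t_+)\setminus(\sS_L\cup\sS_U)$, and let $A$ and $f$ correspond to $J$ as above. Let $F$ be the closure of $\{\theta\in(0,1)^2:\psi(\theta)\in J\}$. For each function in (\ref{three}), the level curves are increasing arcs crossing the square. Thus $F$ is the closed region between two of these curves, or on one side of a single curve if $J$ ends at $t_-$ or $t_+$. Its boundary relative to the square lies in the closures of the bounding curves. By (\ref{events}) and continuity, $f\ge c$ there.

The corner $\theta^+$ belongs to $F$ only if $J$ ends at $t_+$. In that case $(n_1,0)\in A$ by (\ref{corner}), so $f(\theta^+)=1$. The corner $\theta^-$ is treated in the same way. Theorem \ref{thm:min}(II) now gives $f\ge c$ on $F$.

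Hence $C_O=C\ge c\ge c_O$ off the curves, while $C\ge c$ and $C_O\ge c_O$ on them. It follows that $\inf C_O=c_O$. The values of $C_L$ and $C_U$ on the curves are one-sided limits of $C$, so also $\inf C=c$.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Suppose that the sample space is partitioned into a lower set $G$, a set $A$ and an upper set $H$. As shown in Appendix \ref{app:min}, every order-convex $A$ arises in this way. Given $R$, choose $M>\max_R\psi$, and let $(L,U)$ be $(-2,-1)$ on $G$, $(-1,M)$ on $A$ and $(M,M+1)$ on $H$. Then $L$ and $U$ are non-decreasing and $C_O=f=\Pr\{K\in A\mid\theta\}$. For the boxes below, $\Gamma=\partial R$. We therefore need sets $A$ for which $f$ is smaller at the centre of $R$ than anywhere on $\partial R$.

\bigskip

For part (I), let $m\ge2$ and $A=\{(0,m),(1,1),(m,0)\}$. No two of these points are comparable, so $A$ is order-convex. We have
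\[
f(\theta)=e^{-\theta_1-\theta_2}\Big(\theta_1\theta_2+\frac{\theta_1^m+\theta_2^m}{m!}\Big).
\]
Let $R$ consist of the points $\theta=mx/e$ with $x\in[\frac12,\frac32]^2$. By Stirling's formula, uniformly in $x$ as $m\to\infty$,
\[
\frac1m\ln f(\theta)\to\ln x^*-\frac{x_1+x_2}e,\qquad x^*=\max(1,x_1,x_2).
\]
The limit equals $-2/e$ at $x=(1,1)$ and is larger elsewhere. This is clear when $x^*=1$. When $1<x^*\le\frac32$, it follows from $\ln x^*>2(x^*-1)/e$, which holds by concavity because $\ln\frac32>1/e$. Since the boundary of the square is compact, every sufficiently large $m$ gives the required example.

\bigskip

For part (II) we first construct a set in Gaussian space. Let $Z$ be standard normal in $\mathbb R^d$, let $T=d^{-1/2}\sum_iZ_i$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\Lambda=\sqrt{d\ln d}$, and define $b,t>0$ by
\[
\frac{\phi(b)}{\Phi(b)}=\frac1{4\sqrt d},\qquad t^2=\frac\Lambda5.
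\]
Then $b\sim\sqrt{\ln d}$. Consider the upper set
\[
H=\Big\{z:\ \min_iz_i>-b,\quad\max_iz_i>t,\quad\sum_iz_i>-\sqrt d\Big\}.
\]
For large $d$ we have $t>b$, so $H$ and $-H$ are disjoint. We claim that, for large $d$,
\begin{equation}\label{gauss}
2\Pr\{Z\in H\}<e^{-\Lambda/11},\qquad \E[ZZ^{\mathsf T}-I_d;\ Z\in H]\ \text{ is negative definite}.
\end{equation}
The first assertion follows from $\Pr\{Z\in H\}\le de^{-t^2/2}=de^{-\Lambda/10}$.

For the second, let $E_j$ be the event that $\min_iZ_i>-b$ and that $j$ is the first index with $Z_j>t$. Given $E_j$, the coordinates are independent. The following estimates hold as $d\to\infty$, uniformly in $j$. For $i\ne j$, the variable $Z_i$ is a normal variable conditioned to lie in $(-b,t]$ or in $(-b,\infty)$. Since $t\phi(t)$ decays faster than any power of $d$,
\[
\E[Z_i\mid E_j]=\frac{1+o(1)}{4\sqrt d},\qquad \E[Z_i^2\mid E_j]=1-\frac{(1+o(1))\,b}{4\sqrt d},\qquad \E[Z_i^4\mid E_j]=O(1).
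\]
Given $E_j$, the variable $(Z_j^2-t^2)/2$ is positive and stochastically smaller than a standard exponential variable. Hence
\begin{equation}\label{norm}
\E[|Z|^2\mid E_j]=d-\big(\tfrac14-\tfrac15+o(1)\big)\Lambda,\qquad \mathrm{Var}(|Z|^2\mid E_j)=O(d).
\end{equation}
Also $Z_j/\sqrt d\to0$ in fourth mean. By Lyapunov's theorem, the conditional law of $T$ tends to $N(\frac14,1)$, and its fourth moment is bounded. Therefore $\Pr\{T>-1\mid E_j\}\to\Phi(\frac54)$ and
\[
\E[T^2\mid E_j,\ T>-1]\to1+\frac1{16}-\frac34\,\frac{\phi(5/4)}{\Phi(5/4)}<0.92.
\]
By the Cauchy--Schwarz inequality, the further conditioning on $T>-1$ changes the mean in (\ref{norm}) by $O(\sqrt d)=o(\Lambda)$. The events $E_j\cap\{T>-1\}$ partition $\{Z\in H\}$. Averaging over $j$, we obtain for large $d$
\[
\E[T^2\mid Z\in H]<1,\qquad \E[|Z|^2\mid Z\in H]<d-1.
\]
The matrix $\E[ZZ^{\mathsf T}\mid Z\in H]$ is invariant under permutations of the coordinates. One of its eigenvalues is $\E[T^2\mid Z\in H]$. The other $d-1$ eigenvalues are equal, and their sum is less than $d-1$. All eigenvalues are thus less than $1$, which proves (\ref{gauss}).

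Fix such a $d$. Let each $K_i$ be binomial with sample size $n$, and put $Y_i=(2K_i-n)/\sqrt n$. At $\theta^*=(\frac12,\dots,\frac12)$, the vector $Y$ converges in law to $Z$ with bounded fourth moments as $n\to\infty$. The boundary of $H$ has measure zero, so (\ref{gauss}) holds with $Y$ in place of $Z$ for large $n$.

Let $A$ be the set of sample points with $Y\notin H\cup(-H)$. In the coordinates $h_i=\frac{\sqrt n}2\ln\frac{\theta_i}{1-\theta_i}$, the gradient of $f$ at $\theta^*$ vanishes by symmetry. Its Hessian is $-2\,\E[YY^{\mathsf T}-I_d;\ Y\in H]$, which is positive definite. So $f$ has a strict local minimum at $\theta^*$, and $f(\theta^*)>1-e^{-\Lambda/11}$. Taking for $R$ a sufficiently small cube centred at $\theta^*$ proves part (II).

\end{document}
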